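\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mv}[1]{\text{\normalfont\scshape #1}}
\newcommand{\M}{\mv{m}}
\newcommand{\N}{\mv{n}}
\newcommand{\K}{\mv{k}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\F}{\op{F}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\meq}{\stackrel{?}{=}}
\newcommand{\feq}{\stackrel{?}{\approx}}
\newcommand{\args}{\mathsf{args}}
\newcommand{\ord}{\mathsf{ord}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\wid}{\mathsf{width}}
\newcommand{\rl}[1]{\textnormal{\textbf{(#1)}}}
\newcommand{\defemph}[1]{\textbf{\emph{#1}}}

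\title{Complete $E$-unification for Second-Order Abstract Syntax\\
over Arbitrary Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kudasov introduced $E$-unification for second-order abstract syntax, with a
procedure and a completeness theorem for signatures without mixed operators.
We give a procedure that is sound and complete for every signature, every
second-order equational presentation, and every strategy for selecting
constraints. It reaches a generalisation of any given unifier in a number of
steps linear in the number of metavariables plus the size of a rewriting proof
for that unifier. The only operators it guesses outside the problem and the
axioms are binders, and in general these cannot be avoided. The search is
finitely branching if there are finitely many axioms and binders, or finitely
many type schemes for them. Axioms may be directed if the resulting rules are
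confluent. Eager normalisation preserves completeness if, in addition, the
directed axioms terminate modulo the others and the others preserve size.
A new procedure is needed: we show that the earlier one is incomplete even for
the empty theory, on an equation that also has no minimal complete set of
unifiers.
\end{abstract}

\section{Introduction}

Unification in second-order abstract syntax asks for values of parametrised
metavariables that make two terms equal modulo a set $E$ of axioms. Take
$E=\varnothing$ and the equation
\begin{equation}\label{eq:main}
  \forall x.\quad \M[\mv{x}[x]] \meq \N[x,x].
\end{equation}
One of its solutions is
\begin{equation}\label{eq:solution}
  \theta^\ast=\bigl[\,\mv{x}[x]\mapsto\mv{l}[x],\quad
  \M[z]\mapsto\K[z,z],\quad
  \N[y_1,y_2]\mapsto\K[\mv{l}[y_1],\mv{l}[y_2]]\,\bigr],
\end{equation}
which turns both sides into $\K[\mv{l}[x],\mv{l}[x]]$. The values of $\M$ and
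$\N$ have a common upper part $\K$. Below it, the parameter $z$ occurs twice,
and its two occurrences face different terms.

Kudasov~\cite{Kudasov2023} formulated such problems for languages with
arbitrary binding operators and arbitrary second-order axioms, and proposed a
procedure for them. The main theorem of that paper \cite[Section~5]{Kudasov2023}
states that the procedure enumerates a complete set of $E$-unifiers, provided
that no operator is \emph{mixed}. An operator is mixed if it binds variables in
some of its arguments but not in all, as $\op{let}(t,x.u)$ does.

We remove this hypothesis and strengthen the conclusion. To do so we have to
change the procedure, because the theorem does not hold as stated: over any
signature, no answer of that procedure to~\eqref{eq:main} is more general than
$\theta^\ast$ (Proposition~\ref{prop:incomplete}). We replace its
identification, elimination and iteration rules by two others. One abstracts the
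common upper part of two values in a single step. The other enters the scope of
a binder.

\subsection{Related Work}

The closest work is~\cite{Kudasov2023}. We take from it the problem, the
projection and imitation bindings, and the way an axiom is instantiated in a
variable context. The syntax and its logic are those of Fiore and
Hur~\cite{FioreHur2010}. Directed axioms and eager normalisation are suggested
in \cite[Sections~6 and~7]{Kudasov2023} without a completeness result.

Applying an axiom at the root, and proving completeness by taking an equational
proof apart, are ideas from the first-order work of Gallier and
Snyder~\cite{GallierSnyder1989}. Our frozen constraints express the familiar
requirement that mutation be followed by decomposition, as in the goal-directed
system of Lynch and Morawska~\cite{LynchMorawska2001}. Completeness for every
selection strategy has been studied at first order by Middeldorp, Okui and
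Ida~\cite{MOI1996} for lazy narrowing, and by Morawska~\cite{Morawska2007} for
general $E$-unification.

Postponing equations between two metavariable applications is due to
Huet~\cite{Huet1975}. Procedures that solve them modulo $\beta\eta$ were given by
Jensen and Pietrzykowski~\cite{JP1976}, by Snyder and
Gallier~\cite{SnyderGallier1989}, and by Vukmirovi\'c, Bentkamp and
Nummelin~\cite{VBN2021}. Our splitting binding is a partial binding in the sense
of~\cite{SnyderGallier1989} whose head is a fresh metavariable. Its analysis
adapts the common contexts of~\cite{JP1976,VBN2021}. For deterministic patterns
without axioms, Niederhauser and Middeldorp~\cite{NM2026} use a related rule, in
which a fresh head pairs the parameters of each side with terms over the
parameters of the other. What we add is the treatment of arbitrary axioms: the
common context is cut where a rewriting proof first acts, or where a binder
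occurs. Type variables were used to obtain finite branching by
Dougherty~\cite{Dougherty1993}.

The other procedures known to us that combine binders with axioms restrict the
theory. Snyder~\cite{Snyder1990} treats first-order axioms, and
Boudet~\cite{Boudet2000} treats patterns modulo simple syntactic theories.
Higher-order narrowing~\cite{Prehofer1995,HanusPrehofer1999} works with
restricted classes of rewrite systems. Nominal equational
narrowing~\cite{FNS2025} uses rules that are convergent modulo axioms for which
a unification procedure is already available. Our result on normalisation
follows the idea of narrowing with simplification~\cite{Hanus1997,Prehofer1995}.

\subsection{Contribution}

Our main result, Theorem~\ref{thm:complete}, is the completeness of a procedure
for $E$-unification in second-order abstract syntax. It has no hypothesis on the
signature, the axioms or the selection strategy, and it gives a linear bound on
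the length of derivations. The paper is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:syntax} recalls the syntax and defines the size of a
  rewriting proof.
\item Section~\ref{sec:unification} defines $E$-unification and shows
  that~\eqref{eq:main} has no minimal complete set of unifiers.
\item Section~\ref{sec:procedure} shows that the earlier procedure is
  incomplete, presents ours, and proves it sound.
\item Section~\ref{sec:completeness} proves completeness. It then obtains finite
  branching for finitely many axiom and binder schemes
  (Theorem~\ref{thm:branching}), and eager normalisation for rules that are
  convergent modulo size-preserving axioms (Theorem~\ref{thm:normalise}).
\item Section~\ref{sec:discussion} shows that a complete procedure must in
  general guess binders, and states the limits of our results.
\end{itemize}

\section{Second-Order Abstract Syntax}\label{sec:syntax}

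This section fixes notation, following~\cite{FioreHur2010,Kudasov2023}, and
introduces the rewriting proofs that guide the completeness argument.

\subsection{Second-Order Terms}

A \defemph{signature} consists of a set of types and a set of operators
$\F:(\ov{\alpha_1}.\tau_1,\dots,\ov{\alpha_n}.\tau_n)\to\tau$. The $i$th argument
of $\F$ has type $\tau_i$ and lies in the scope of new variables of types
$\ov{\alpha_i}$. We call $\F$ a \defemph{binder} if some $\ov{\alpha_i}$ is
nonempty. In particular, mixed operators are binders. We fix an arbitrary
signature, which may be infinite.

A context $\Theta\mid\Gamma$ declares finitely many metavariables
$\M:[\ov\alpha]\tau$ and finitely many variables $x:\alpha$. The \defemph{terms}
$\Theta\mid\Gamma\vdash t:\tau$ are the well-typed expressions of the grammar
\[
  t ::= x \;\mid\; \M[t_1,\dots,t_n] \;\mid\;
        \F(\ov{x_1}.t_1,\dots,\ov{x_n}.t_n),
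\]
taken up to renaming of bound variables. The \defemph{head} of these terms is
$x$, $\M$ and $\F$ respectively, and the $t_i$ are their \defemph{arguments}. In
the last case $t_i$ has the variable context $\Gamma,\ov{x_i}$. A term is
\defemph{flex} if its head is a metavariable, and \defemph{rigid} otherwise. Its
size $|t|$ is one plus the sum of the sizes of its arguments. We write
$t\{\ov z:=\ov u\}$ for capture-avoiding substitution for variables.

A \defemph{substitution} $\theta:\Theta\to\Xi$ gives each
$\M:[\ov\alpha]\tau$ in $\Theta$ a value
$\Xi\mid\ov z:\ov\alpha\vdash\theta_{\M}:\tau$. It fixes variables, commutes with
operators, and satisfies
$\theta(\M[\ov t])=\theta_{\M}\{\ov z:=\theta\ov t\}$. Composition is defined by
$(\eta\circ\theta)_{\M}=\eta(\theta_{\M})$. We use the standard identities
$(\eta\circ\theta)t=\eta(\theta t)$ and
$\theta(t\{\ov z:=\ov u\})=(\theta t)\{\ov z:=\theta\ov u\}$.
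In the notation $[\M[\ov z]\mapsto u,\dots]$, unlisted metavariables are mapped
to themselves. The target context is obtained by removing the listed
metavariables and adding the fresh ones.

\subsection{Second-Order Equational Logic and Term Rewriting}

An \defemph{equational presentation} $E$ is a set of axioms
$\Psi\mid\cdot\vdash l\equiv r:\tau$. Nothing is assumed about $l$ and $r$: either
may be flex, and their metavariables may have arbitrary arguments. A
\defemph{rule} $\Psi\vdash l\to r$ is an axiom with a direction. We write $E^\pm$
for the set of rules obtained by directing each axiom in both ways.

Let $\Gamma$ declare the variables $\ov x$. To use a rule in $\Gamma$, choose for
each $\mv{p}\in\Psi$ a fresh metavariable $\mv{p}'$ with additional parameters,
and replace every $\mv{p}[\ov u]$ by $\mv{p}'[\ov u,\ov x]$. This gives terms
$l^\Gamma$ and $r^\Gamma$ in a context $\Psi^\Gamma\mid\Gamma$.

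Let $D$ be a set of rules. The rewrite steps $s\to_D t$ in $\Xi\mid\Gamma$ are of
two kinds.
\begin{itemize}
\item A \defemph{root step} is $\rho l^\Gamma\to_D\rho r^\Gamma$, where
  $(\Psi\vdash l\to r)\in D$ and $\rho:\Psi^\Gamma\to\Xi$. Its \defemph{size} is
  $|\rho l^\Gamma|+|\rho r^\Gamma|+|\Psi|$, where $|\Psi|$ is the number of
  metavariables of the rule.
\item An \defemph{inner step} applies a rewrite step to one argument of an
  operator or metavariable, in the context of that argument. It has the size of
  the step applied.
\end{itemize}
Fiore and Hur \cite[Section~8]{FioreHur2010} prove that
$\Xi\mid\Gamma\vdash s\equiv_E t$ is derivable in second-order equational logic
if and only if $s\to_{E^\pm}^*t$ in $\Xi\mid\Gamma$. The reader may take this as
the definition of the congruence $\equiv_E$.

Rewriting is stable under substitution:
\begin{equation}\label{eq:stable}
  s\to_D t \quad\text{implies}\quad \theta s\to_D^*\theta t .
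\end{equation}
This follows by induction on $s$. For a root step, replace $\rho$ by
$\theta\circ\rho$. For a step in an argument of a metavariable, rewrite each
copy of that argument in turn.

\subsection{Orientations and Valleys}

\begin{definition}
A \defemph{valley} $V$ between $s$ and $t$ is a pair of rewrite sequences
$s\to_D^*v$ and $t\to_D^*v$. Its size $\|V\|$ is $|s|+|t|$ plus the sizes of all
its steps. It is \defemph{inner} if it has no root step.

The set $D$ is an \defemph{orientation} of $E$ if, in every context,
$s\equiv_E t$ holds exactly when there is a valley between $s$ and $t$. It is
\defemph{symmetric} if it contains the reverse of each of its rules.
\end{definition}

\begin{example}
Every presentation $E$ has the symmetric orientation $E^\pm$. More generally,
keep one or both directions of each axiom. The result $D$ is an orientation
exactly when $\to_D$ is confluent.
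\end{example}

\begin{lemma}\label{lem:valley}
Let $V$ be a valley between $s$ and $t$ in $\Xi\mid\Gamma$.
\begin{enumerate}
\item If $V$ is inner, then $s$ and $t$ have the same head, and there are
  valleys $V_1,\dots,V_n$ between their corresponding arguments with
  $\|V\|=2+\sum_i\|V_i\|$.
\item If the sequence starting at $s$ contains a root step, then there are a rule
  $\Psi\vdash l\to r$ in $D$ and $\rho:\Psi^\Gamma\to\Xi$ with
  $s\to_D^*\rho l^\Gamma$, an inner valley $V_1$ between $s$ and $\rho l^\Gamma$,
  and a valley $V_2$ between $\rho r^\Gamma$ and $t$, such that
  $\|V\|=\|V_1\|+\|V_2\|+|\Psi|$.
\item If $D$ is symmetric and $V$ is not inner, then some valley of the same size
  between $s$ and $t$ satisfies the hypothesis of~(2).
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Inner steps preserve the head. Let $V_i$ consist of the steps made in the
$i$th argument. Each step of $V$ belongs to exactly one $V_i$, and the two heads
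account for the summand $2$.

(2) Let $\rho l^\Gamma\to_D\rho r^\Gamma$ be the first root step of the sequence.
The steps before it, paired with an empty sequence, form $V_1$. The steps after
it, paired with the sequence starting at $t$, form $V_2$.

(3) Reverse the sequence $t\to_D^*v$ and append it to $s\to_D^*v$. Pair the
result with the empty sequence at $t$. Reversing a step does not change its size.
\end{proof}

\section{E-unification with Second-Order Equations}\label{sec:unification}

We now define problems and their solutions, and describe all solutions of the
equation in the introduction.

\begin{definition}
A \defemph{constraint} $\Gamma\vdash s\meq t$ over $\Theta$ is an unordered pair of
terms of the same type in $\Theta\mid\Gamma$. An
\defemph{$E$-unification problem} $\langle\Theta,S\rangle$ is a finite multiset
$S$ of constraints over $\Theta$. An \defemph{$E$-unifier} of the problem is a
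substitution $\theta:\Theta\to\Xi$ such that
$\Xi\mid\Gamma\vdash\theta s\equiv_E\theta t$ for each constraint
$\Gamma\vdash s\meq t$ in $S$.
\end{definition}

\subsection{Comparing E-unifiers}

\begin{definition}
Let $\sigma:\Theta\to\Theta'$ and $\theta:\Theta\to\Xi$. We write
$\sigma\preccurlyeq_E\theta$, and call $\sigma$ \defemph{more general} than
$\theta$, if there is $\eta:\Theta'\to\Xi$ with
$(\eta\circ\sigma)_{\M}\equiv_E\theta_{\M}$ for all $\M\in\Theta$. We write
$\sigma\preccurlyeq\theta$ if $\eta\circ\sigma=\theta$ for some $\eta$.

A set $U$ of $E$-unifiers of a problem is \defemph{complete} if for every
$E$-unifier $\theta$ there is $\sigma\in U$ with $\sigma\preccurlyeq_E\theta$. It
is \defemph{minimal} if no two distinct members are related by $\preccurlyeq_E$.
\end{definition}

The relation $\preccurlyeq$ is contained in $\preccurlyeq_E$, and the two coincide
for $E=\varnothing$.

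\subsection{Complete Sets of E-unifiers}

Minimal complete sets need not exist in higher-order
unification~\cite{Huet1976}. The next proposition shows this at second order,
without using any operator or axiom. A general completeness theorem therefore
cannot promise minimality.

\begin{proposition}\label{prop:nullary}
Let $E=\varnothing$, and let all terms in~\eqref{eq:main} have one type of the
signature. Then~\eqref{eq:main} has no minimal complete set of unifiers.
\end{proposition}
\begin{proof}
Let $\theta$ be a unifier. Write $m$, $h$ and $u$ for its values at $\M[z]$,
$\N[y_1,y_2]$ and $\mv{x}[x]$, so that
$m\{z:=u\}=h\{y_1:=x,\,y_2:=x\}$. At each position of $z$ in $m$, the term $h$ has
a copy of $u$ in which each occurrence of $x$ has become $y_1$ or $y_2$. Elsewhere
$m$ and $h$ agree and have no free variable. Let $h_1,\dots,h_w$ be the distinct
terms among these copies, and put $\wid(\theta)=w$. There is a term $k$, whose
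only free variables are $v_1,\dots,v_w$, such that
\begin{equation}\label{eq:width}
  m=k\{v_1:=z,\dots,v_w:=z\},\qquad h=k\{v_1:=h_1,\dots,v_w:=h_w\}.
\end{equation}
Apply a substitution $\eta$ to~\eqref{eq:width}. At each position of $z$ in
$\eta m$, the term $\eta h$ has one of the terms $\eta h_i$. Hence
$\wid(\eta\circ\theta)\le\wid(\theta)$.

For $n\ge1$, let $\K$ have $n$ parameters, and let $\mv{l}$ have $2^n$ parameters
indexed by the words $b\in\{1,2\}^n$. Let $g_i$ be the application of $\mv{l}$
whose argument at $b$ is $y_{b_i}$. The terms $g_1,\dots,g_n$ are distinct, so
\[
  \sigma_n=\bigl[\,\mv{x}[x]\mapsto\mv{l}[x,\dots,x],\quad
  \M[z]\mapsto\K[z,\dots,z],\quad
  \N[y_1,y_2]\mapsto\K[g_1,\dots,g_n]\,\bigr]
\]
is a unifier of width $n$.

We claim that $\wid(\theta)\le n$ implies $\sigma_n\preccurlyeq\theta$. Extend the
list $h_1,\dots,h_w$ to length $n$ with copies of $u\{x:=y_1\}$. An occurrence of
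$x$ in $u$ determines the word $b$ such that, for each $i$, the term $h_i$ has
$y_{b_i}$ at that position. Let $\eta_{\mv{l}}$ be $u$ with each occurrence of $x$
replaced by the parameter indexed by its word, and let $\eta_{\K}=k$. Then
$\eta(\mv{l}[x,\dots,x])=u$ and $\eta g_i=h_i$. By~\eqref{eq:width},
$\eta\circ\sigma_n=\theta$.

Now let $U$ be a complete set. It is nonempty, so take $\theta\in U$ and put
$n=\wid(\theta)+1$. Some $\theta'\in U$ satisfies
$\theta'\preccurlyeq\sigma_n\preccurlyeq\theta$. Since $\wid(\theta')\ge n$, we
have $\theta'\ne\theta$. Thus $U$ is not minimal.
\end{proof}

\section{Unification Procedure}\label{sec:procedure}

Fix a presentation $E$ and an orientation $D$ of $E$, for instance $E^\pm$. We
first list the elementary substitutions from which answers are composed. We then
give the transition rules and prove them sound.

\subsection{Bindings}

\begin{definition}
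Let $\M$ and $\N$ be metavariables with result type $\tau$. All other
metavariables below are fresh, with the types that the formulas require.
\begin{description}
\item[Projection for $\M$.] The substitution $[\M[\ov z]\mapsto z_j]$, where $z_j$
  has type $\tau$.
\item[Imitation of $\F$ for $\M$.] For an operator $\F$ with result type $\tau$,
  the substitution
  \[
    [\M[\ov z]\mapsto\F(\ov{x_1}.\M_1[\ov z,\ov{x_1}],\dots,
                        \ov{x_n}.\M_n[\ov z,\ov{x_n}])].
  \]
\item[Splitting of $\M$ and $\N$.] For $n\ge0$ and
  $\K:[\gamma_1,\dots,\gamma_n]\tau$, the substitution
  \[
    [\M[\ov z]\mapsto\K[\M_1[\ov z],\dots,\M_n[\ov z]],\quad
     \N[\ov y]\mapsto\K[\N_1[\ov y],\dots,\N_n[\ov y]]].
  \]
  If $\M=\N$, there is only the first assignment, and we put $\N_i=\M_i$. Each
  $\gamma_i$ must be \defemph{eligible}: it is a parameter type of $\M$ or $\N$,
  the type of a rule of $D$, or the result type of a binder.
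\end{description}
\end{definition}

Projection and imitation are as in~\cite{Kudasov2023}. For two distinct
metavariables, that paper has two further bindings. \emph{Iteration} has the form
$[\M[\ov z]\mapsto\mv{h}[\ov z,\F(\dots)]]$, so it appends an argument headed by
an operator. \emph{Identification} is
\[
  [\M[\ov z]\mapsto\mv{i}[\ov z,\mv{a}_1[\ov z],\dots,\mv{a}_{|\ov y|}[\ov z]],\quad
   \N[\ov y]\mapsto\mv{i}[\mv{b}_1[\ov y],\dots,\mv{b}_{|\ov z|}[\ov y],\ov y]].
\]
These two cannot take the place of splitting.

\begin{proposition}\label{prop:incomplete}
Let $E=\varnothing$, and let all terms in~\eqref{eq:main} and~\eqref{eq:solution}
have one type of an arbitrary signature. No answer $\sigma$ to~\eqref{eq:main}
obtained by the rules of \cite[Section~4.2]{Kudasov2023}, applied in any order,
satisfies $\sigma\preccurlyeq\theta^\ast$.
\end{proposition}
\begin{proof}
There are no axioms. Both sides of~\eqref{eq:main} are flex, their heads differ,
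and neither has a list of distinct variables as its arguments. In this situation
the only applicable rules of~\cite{Kudasov2023} are those that apply a
projection, an iteration or an identification to the heads. Iteration preserves
the situation. A successful derivation thus begins with zero or more iterations,
whose composition has the form
\[
  [\M[z]\mapsto\M'[z,\ov p],\quad \N[y_1,y_2]\mapsto\N'[y_1,y_2,\ov q]],
\]
where all terms in $\ov p$ and $\ov q$ are headed by operators. The next step is a
projection or an identification. Suppose that $\theta^\ast=\delta\circ\zeta$,
where $\zeta$ is the composition up to and including this step.

After a projection, the value of $\M$ or of $\N$ is rigid, and it remains rigid
under $\delta$. Both values are flex in $\theta^\ast$. So the step is an
identification, and
\[
  \zeta_{\M}=\mv{i}[z,\;\ov p,\;a_1,\;a_2,\;\ov{a'}],\qquad
  \zeta_{\N}=\mv{i}[b,\;\ov{b'},\;y_1,\;y_2,\;\ov q]
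\]
for some terms $a_1,a_2,\ov{a'},b,\ov{b'}$, where corresponding blocks have equal
lengths. Let $k=\delta_{\mv{i}}$.

The term $k$ uses no parameter from the blocks of $\ov p$ and $\ov q$, because
$\theta^\ast$ contains no operator. Suppose that it uses the parameter in the
place of $y_j$. Then some position of $y_j$ in $\K[\mv{l}[y_1],\mv{l}[y_2]]$ is a
position of $k$, and hence of $\K[z,z]$. This is impossible, since $y_j$ lies at
depth two. So $k$ uses only its first parameter $v$. From
$\theta^\ast_{\M}=\K[z,z]$ we get $k=\K[v,v]$, and therefore
$\theta^\ast_{\N}=\K[\delta b,\delta b]$. This contradicts
$\mv{l}[y_1]\ne\mv{l}[y_2]$.
\end{proof}

The proposition applies in particular to signatures without mixed operators. The
proof in~\cite{Kudasov2023} fails in its lemma on identification, which gives
each parameter one partner term on the other side. Different occurrences of a
parameter may need different partners. The procedures of~\cite{JP1976,VBN2021}
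are not affected, since their iteration can duplicate a parameter.

\subsection{Transition Rules}

During a run, a constraint is either \defemph{open}, written $s\meq t$, or
\defemph{frozen}, written $s\feq t$. Input constraints are open. The two kinds
have the same $E$-unifiers, but no axiom may be applied at the root of a frozen
constraint. We write $s\diamond t$ for a constraint of either kind, and $\zeta C$
for the constraint of the same kind as $C$ obtained by applying $\zeta$ to both
sides. If the sides of $C$ have the same head, $\args(C)$ is the multiset of open
constraints between their corresponding arguments, each in its own variable
context.

\begin{definition}\label{def:rules}
A \defemph{transition} on a constraint $C$ with variable context $\Gamma$ has the
form
\[
  \langle\Theta,S\uplus\{C\}\rangle\xrightarrow{\ \zeta\ }
  \langle\Theta',\zeta S\uplus T\rangle,
\]
where $\zeta:\Theta\to\Theta'$ and $T$ are given by one line of this table:
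\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
rule & $C$ & $\zeta$ & $T$\\ \hline
\rl{delete} & $s\diamond s$ & identity & $\varnothing$\\
\rl{decompose} & $\F(\dots)\diamond\F(\dots)$ & identity & $\args(C)$\\
\rl{project} & $\M[\ov s]\diamond t$ & a projection for $\M$ & $\{\zeta C\}$\\
\rl{imitate} & $\M[\ov s]\diamond\F(\dots)$ & imitation of $\F$ for $\M$
  & $\args(\zeta C)$\\
\rl{mutate} & $s\meq t$ & inclusion $\Theta\to\Theta,\Psi^\Gamma$
  & $\{s\feq l^\Gamma,\ r^\Gamma\meq t\}$\\
\rl{bind} & $\M[\ov s]\diamond\N[\ov t]$ & imitation of a binder for $\M$, $\N$
  & $\args(\zeta C)$\\
\rl{split} & $\M[\ov s]\diamond\N[\ov t]$ & a splitting of $\M$ and $\N$
  & $\args(\zeta C)$
\end{tabular}
\end{center}
In \rl{mutate}, $\Psi\vdash l\to r$ is a rule of $D$ with the type of $C$, and if
$s$ and $l$ are both rigid, their heads must agree. We say that the side $s$ is
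mutated. In \rl{bind} and \rl{split} we allow $\M=\N$. In \rl{bind}, the same
binder is imitated for each member of $\{\M,\N\}$, with separate fresh
metavariables.
\end{definition}

\begin{definition}\label{def:procedure}
A \defemph{strategy} selects a constraint from each nonempty problem, together
with one of its sides. The choice may depend on the whole preceding derivation.
The \defemph{$E$-unification procedure} builds a search tree from the input
problem as follows.
\begin{enumerate}
\item A node without constraints is \defemph{successful}. Its \defemph{answer} is
  $\zeta_m\circ\dots\circ\zeta_1$, where $\zeta_1,\dots,\zeta_m$ label the path to
  it.
\item A \rl{split} that creates $n$ constraints is completed by $n$
  \defemph{follow-up steps}, one on each of them, in any order. A follow-up step
  branches over \rl{project}, \rl{mutate} and \rl{bind} only.
\item At any other node, the selected constraint is deleted if its sides are
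  equal. If they are not, the tree branches over all transitions on it.
\item If $D$ is symmetric, only the side chosen by the strategy may be mutated.
\end{enumerate}
A \rl{split} that creates $n$ constraints has \defemph{cost} $n+1$. Every other
transition has cost~$1$. The cost of a path is the sum of the costs of its
transitions.
\end{definition}

The follow-up steps prevent a split from being refined at once by another split.
The cost reflects that the list $\gamma_1,\dots,\gamma_n$ is chosen one entry at
a time, followed by a decision to stop. We regard these $n+1$ choices as
successive levels of the tree, so that depth equals cost. We do not distinguish
transitions that differ only in their fresh names.

\begin{lemma}\label{lem:sound}
If $\langle\Theta,S\rangle\xrightarrow{\zeta}\langle\Theta',S'\rangle$ is a
transition and $\xi$ is an $E$-unifier of $S'$, then $\xi\circ\zeta$ is an
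$E$-unifier of $S$.
\end{lemma}
\begin{proof}
Only the constraint $C$ on which the transition acts needs an argument. The claim
is immediate for \rl{delete} and \rl{project}. If $T=\args(\zeta C)$, then $\xi$
unifies $\zeta C$ because $\equiv_E$ is a congruence. For a metavariable head,
this uses congruence once for each copy of an argument. For \rl{mutate} we have
$\xi s\equiv_E\xi l^\Gamma\to_D\xi r^\Gamma\equiv_E\xi t$, and $\to_D$ is
contained in $\equiv_E$.
\end{proof}

\begin{theorem}\label{thm:sound}
Every answer of the procedure is an $E$-unifier of the input problem. Every
operator in an answer occurs in the input problem, occurs in $D$, or is a binder.
\end{theorem}
\begin{proof}
The identity unifies the empty problem. Apply Lemma~\ref{lem:sound} backwards
along the path. For the second claim, only \rl{mutate} and \rl{bind} introduce
operators that are absent from the current problem.
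\end{proof}

\subsection{Example: the equation from the introduction}

Apply \rl{split} with $n=2$ to~\eqref{eq:main}, and project $\M_1$ and $\M_2$ in
the follow-up steps. This gives
\[
  [\M[z]\mapsto\K[z,z],\quad
   \N[y_1,y_2]\mapsto\K[\N_1[y_1,y_2],\N_2[y_1,y_2]]]
\]
and leaves the constraints $\mv{x}[x]\meq\N_1[x,x]$ and
$\mv{x}[x]\meq\N_2[x,x]$. On the first, a \rl{split} with $n=1$, two projections
and a deletion give
\[
  [\mv{x}[x]\mapsto\mv{h}[x],\quad \N_1[y_1,y_2]\mapsto\mv{h}[y_1]].
\]
The second has become $\mv{h}[x]\meq\N_2[x,x]$. The same steps, now projecting
onto $y_2$, give
\[
  [\mv{h}[x]\mapsto\mv{l}[x],\quad \N_2[y_1,y_2]\mapsto\mv{l}[y_2]].
\]
No constraint remains, and the answer is $\theta^\ast$.

\section{Proof of Completeness}\label{sec:completeness}

We state the main theorem first.

\begin{theorem}\label{thm:complete}
Let $E$ be any equational presentation over any signature, let $D$ be an
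orientation of $E$ (such as $E^\pm$), and fix any strategy. Let $\theta$ be an
$E$-unifier of $\langle\Theta,S\rangle$. For each constraint $C=(s\meq t)$ in $S$,
let $V_C$ be any valley between $\theta s$ and $\theta t$. Then the search tree
has a successful path of cost at most
\[
  |\Theta|+2\sum_{C\in S}\|V_C\|
\]
whose answer $\sigma$ satisfies $\sigma\preccurlyeq\theta$. In particular, the
answers form a complete set of $E$-unifiers.
\end{theorem}

The valleys exist because $D$ is an orientation. In the proof they decide which
transition to take. Each transition factors the current unifier exactly, and not
just modulo $E$. The instances of all other constraints therefore stay the same,
and so do their valleys. This is why the order of selection does not matter.

\begin{definition}
A \defemph{witness} $W$ for $\langle\Theta,S\rangle$ consists of a substitution
$\theta:\Theta\to\Xi$ and, for each constraint $C=(s\diamond t)$ in $S$, a valley
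$V_C$ between $\theta s$ and $\theta t$ that is inner if $C$ is frozen. Its
\defemph{measure} is
\[
  \ord(W)=|\Theta|+\sum_{C\in S}\wt(V_C),\qquad\text{where}\quad
  \wt(V)=2\|V\|-3\ge1.
\]
\end{definition}

We need a way to find the common upper part of two values. Fix lists of terms
$\ov u$ and $\ov v$ in $\Xi\mid\Gamma$, with the types of the variables $\ov z$ and
$\ov y$. A \defemph{triple} $(a,b,V)$ consists of terms
$\Xi\mid\ov z\vdash a:\tau$ and $\Xi\mid\ov y\vdash b:\tau$, for some type $\tau$,
and a valley $V$ between $a\{\ov z:=\ov u\}$ and $b\{\ov y:=\ov v\}$. The triple is
\defemph{exposed} if $V$ is not inner, or $a$ or $b$ is a variable, or the head
of $a$ is a binder.

\begin{lemma}\label{lem:common}
For every triple $(a,b,V)$ there are exposed triples $(a_i,b_i,V_i)$,
$1\le i\le n$, and a term $\Xi\mid w_1,\dots,w_n\vdash k$ containing each $w_i$
exactly once, such that:
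\begin{enumerate}
\item $a=k\{\ov w:=\ov a\}$ and $b=k\{\ov w:=\ov b\}$;
\item $\sum_i\|V_i\|\le\|V\|$;
\item if $(a,b,V)$ is not exposed, then $k$ is not a variable and
  $2+\sum_i\|V_i\|\le\|V\|$;
\item if $\ov z=\ov y$ and $a=b$, then $a_i=b_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $a$. If the triple is exposed, take $n=1$, $k=w_1$ and the
triple itself.

Otherwise $V$ is inner and neither $a$ nor $b$ is a variable. Substitution for
variables then preserves their heads, so these heads agree by
Lemma~\ref{lem:valley}(1). The common head $h$ is a metavariable or an operator
that binds nothing. Hence the arguments $a^1,\dots,a^p$ of $a$ are terms over
$\ov z$, and the arguments $b^1,\dots,b^p$ of $b$ are terms over $\ov y$.
Lemma~\ref{lem:valley}(1) gives triples $(a^j,b^j,V^j)$ with
$\|V\|=2+\sum_j\|V^j\|$.

Apply the induction hypothesis to each of them, with disjoint lists of
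variables, to obtain $k^1,\dots,k^p$. Let $k$ have head $h$ and arguments
$k^1,\dots,k^p$, and concatenate the lists of exposed triples. Claims (1)--(3)
follow. If $a=b$, then $a^j=b^j$ for all $j$, which gives~(4).
\end{proof}

Given a witness, we call a constraint $C=(\M[\ov s]\diamond\N[\ov t])$ exposed if
the triple $(\theta_{\M},\theta_{\N},V_C)$, taken with $\ov u=\theta\ov s$ and
$\ov v=\theta\ov t$, is exposed. The next lemma performs one step of the
derivation.

\begin{lemma}\label{lem:step}
Let $W$ be a witness for $\langle\Theta,S\rangle$ with substitution $\theta$.
Choose any $C\in S$ and any side of $C$. There are a transition
$\langle\Theta,S\rangle\xrightarrow{\zeta}\langle\Theta',S'\rangle$ on $C$ and a
witness $W'$ for $\langle\Theta',S'\rangle$, with substitution $\theta'$, such
that:
\begin{enumerate}
\item $\theta'\circ\zeta=\theta$, and all constraints other than $C$ keep their
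  valleys;
\item $\ord(W)-\ord(W')$ is at least the cost of the transition;
\item \rl{delete} is used only on a constraint between variables, and if $D$ is
  symmetric, \rl{mutate} is used only on the chosen side;
\item if $C$ is exposed, the rule is \rl{mutate}, \rl{project} or \rl{bind};
\item if the rule is \rl{split}, all the constraints it creates are exposed.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C=(\Gamma\vdash s\diamond t)$ and $V=V_C$. In each case, $\theta'$ agrees with
$\theta$ on the metavariables that remain, and we specify its values on the
fresh ones. Once $\theta'\circ\zeta=\theta$ holds, the other constraints have
unchanged instances and can keep their valleys.

\medskip\noindent\textbf{Case 1: $V$ is not inner.}
Then $C$ is open. If $D$ is symmetric, let $s$ be the chosen side and replace $V$
as in Lemma~\ref{lem:valley}(3). Otherwise name the sides so that the sequence
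starting at $\theta s$ contains a root step. Lemma~\ref{lem:valley}(2) gives a
rule $\Psi\vdash l\to r$, a substitution $\rho$, and valleys $V_1$ and $V_2$. As
$V_1$ is inner, $\theta s$ and $\rho l^\Gamma$ have the same head. If $s$ and $l$
are rigid, their heads therefore agree.

Apply \rl{mutate}, and let $\theta'$ agree with $\rho$ on $\Psi^\Gamma$. Assign
$V_1$ to $s\feq l^\Gamma$ and $V_2$ to $r^\Gamma\meq t$. We have
\[
  \wt(V)=\wt(V_1)+\wt(V_2)+2|\Psi|+3,\qquad |\Theta'|=|\Theta|+|\Psi|,
\]
so the measure drops by at least $3$.

\medskip\noindent\textbf{Case 2: $V$ is inner, and some side has a head $\M$ whose
value $\theta_{\M}$ is a variable.}
This variable is a parameter $z_j$. Apply \rl{project} with
$[\M[\ov z]\mapsto z_j]$, and assign $V$ to $\zeta C$. One metavariable
disappears, so the measure drops by~$1$.

\medskip\noindent\textbf{Case 3: neither of the above.}
By Lemma~\ref{lem:valley}(1), $\theta s$ and $\theta t$ have the same head $h$. A
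rigid side of $C$ has head $h$. For a flex side with head $\M$, the value
$\theta_{\M}$ is not a variable, and so it has head $h$.
\begin{enumerate}
\item[(a)] \emph{$h$ is a variable.} No side can be flex, so $s=t=h$. Apply
  \rl{delete}. The measure drops by $\wt(V)\ge1$.
\item[(b)] \emph{Both sides are rigid and $h$ is an operator.} Apply
  \rl{decompose}.
\item[(c)] \emph{Exactly one side is flex, with head $\M$.} Then $h$ is neither a
  variable nor a metavariable, so it is an operator $\F$. Write
  $\theta_{\M}=\F(\ov{x_1}.a_1,\dots,\ov{x_n}.a_n)$. Apply \rl{imitate}, and put
  $\theta'_{\M_i}=a_i$.
\item[(d)] \emph{Both sides are flex and $h$ is a binder.} Apply \rl{bind} with
  $h$, and define $\theta'$ as in (c) for each of the heads.
\item[(e)] \emph{Both sides are flex, with heads $\M$ and $\N$, and $h$ is not a
  binder.} The triple $(\theta_{\M},\theta_{\N},V)$ is not exposed. Take $k$ and
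  $(a_i,b_i,V_i)_{i\le n}$ from Lemma~\ref{lem:common}, and let $\gamma_i$ be the
  type of $a_i$. The three ways of being exposed make $\gamma_i$ the type of a
  rule, a parameter type, or the result type of a binder. So it is eligible.
  Apply \rl{split} with these types, and put
  \[
    \theta'_{\K}=k,\qquad \theta'_{\M_i}=a_i,\qquad \theta'_{\N_i}=b_i .
  \]
  When $\M=\N$, this is consistent by Lemma~\ref{lem:common}(4). By
  Lemma~\ref{lem:common}(1), $\theta'\circ\zeta=\theta$. If
  $C=(\M[\ov s]\diamond\N[\ov t])$, the $i$th new constraint is
  $\M_i[\zeta\ov s]\meq\N_i[\zeta\ov t]$. Under $\theta'$ its sides become
  $a_i\{\ov z:=\theta\ov s\}$ and $b_i\{\ov y:=\theta\ov t\}$. Assign $V_i$ to it.
  It is exposed, which proves claim~(5).
\end{enumerate}
In (b)--(d) we also have $\theta'\circ\zeta=\theta$. The instances of the new
constraints are thus the pairs of corresponding arguments of $\theta s$ and
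$\theta t$. Assign to them the valleys of Lemma~\ref{lem:valley}(1).

In each of (b)--(e), the $n$ new valleys satisfy $\|V\|\ge2+\sum_i\|V_i\|$, that
is,
\[
  \wt(V)\ge 1+3n+\sum_i\wt(V_i).
\]
The number of metavariables changes by $0$ in (b), by $n-1$ in (c), by $n-1$ or
$2n-2$ in (d), and by $n$ or $2n-1$ in (e). It grows by at most $2n$. The measure
therefore drops by at least $n+1$, which proves claim~(2).

Claim (3) holds by construction. An exposed constraint falls under Case~1,
Case~2 or Case~3(d), which proves claim~(4).
\end{proof}

Mixed operators need no separate case. Lemma~\ref{lem:common} stops at every
binder, and imitation gives each argument exactly the variables in its scope.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The input has no frozen constraint, so $\theta$ and the valleys $V_C$ form a
witness $W_0$. We follow a path from the root and keep a witness at each node.
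If the procedure prescribes \rl{delete}, we discard the valley of the deleted
constraint, which lowers the measure by at least~$1$. Otherwise we take the
transition that Lemma~\ref{lem:step} gives for the constraint and side to be
treated.

We check that these transitions are allowed in follow-up steps. The constraints
created by a \rl{split} are exposed, by Lemma~\ref{lem:step}(5). The follow-up step
on the $j$th of them instantiates at most $\M_j$ and $\N_j$. For $i\ne j$, it
changes neither the heads of the $i$th constraint, nor their values, nor its
valley. Each constraint is thus still exposed when its turn comes, and
Lemma~\ref{lem:step}(4) gives a permitted rule. The restriction on mutated sides
holds by Lemma~\ref{lem:step}(3).

The path can be extended as long as a constraint remains. The measure is
nonnegative, and each transition lowers it by at least its cost. The path
therefore ends in a successful node, and its cost is at most
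$\ord(W_0)\le|\Theta|+2\sum_C\|V_C\|$. Let $\sigma$ be its answer, and let $\eta$ be
the substitution of the last witness. By Lemma~\ref{lem:step}(1),
$\eta\circ\sigma=\theta$.
\end{proof}

\subsection{Pre-unification and Finite Branching}

Since the strategy is arbitrary, it may postpone constraints with two flex sides.
This extends Huet's pre-unification to all second-order presentations.

\begin{corollary}\label{cor:pre}
Let $D=E^\pm$, and use a strategy that selects a rigid side whenever the problem
has one. Stop as soon as all sides are flex. The input has an $E$-unifier if and
only if such a node is reached. This search uses neither \rl{bind} nor
\rl{split}, and it mutates only rigid terms. If $E$ is finite, it is finitely
branching over any signature.
\end{corollary}
\begin{proof}
If all sides are flex, take one fresh nullary metavariable for each type that is
needed, and map each metavariable to the one for its result type. This is a
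unifier, so the input has an $E$-unifier by Lemma~\ref{lem:sound}. Conversely, a
successful path given by Theorem~\ref{thm:complete} contains a first node with no
rigid side. The other claims follow from Definition~\ref{def:rules}.
\end{proof}

Typed calculi usually have infinitely many operators and axioms, given by
finitely many schemes. Say that the signature and $D$ are \defemph{schematic} if:
\begin{itemize}
\item the types are the ground terms over a set of type constructors;
\item the operators are all ground instances of operator schemes, each annotated
  with the values of its type variables, as in $\op{app}^{\alpha,\beta}$;
\item the rules of $D$ are all ground instances of rule schemes, which are well
  typed when their type variables are regarded as types.
\end{itemize}

The \defemph{schematic procedure} lets problems contain type variables. It
differs from Definition~\ref{def:procedure} in three points.
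\begin{enumerate}
\item \rl{mutate} and \rl{bind} choose a scheme and give it fresh type variables.
  \rl{split} takes fresh type variables for $\gamma_1,\dots,\gamma_n$.
\item Where a rule requires types to be equal, their most general first-order
  unifier is applied to the problem and to the substitution built so far. If
  there is none, the rule does not apply. The types concerned are the parameter
  and result types in \rl{project}, the annotations of the two heads in
  \rl{decompose}, and the types of the constraint and the scheme in \rl{mutate}
  and \rl{bind}.
\item The comparison of heads in \rl{mutate} ignores annotations.
\end{enumerate}

\begin{theorem}\label{thm:branching}
Fix any strategy.
\begin{enumerate}
\item If $D$ and the set of binders are finite, the search tree of
  Definition~\ref{def:procedure} is finitely branching.
\item Suppose that the signature and $D$ are schematic, with finitely many rule
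  schemes and binder schemes. Then the tree of the schematic procedure is
  finitely branching. For an input with ground types, the ground type instances
  of its answers form a complete set of $E$-unifiers, with the cost bound of
  Theorem~\ref{thm:complete}.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, every rule other than \rl{split} has finitely many alternatives on
a given constraint. Each entry of the list in \rl{split} is one of finitely many
eligible types in~(1), and a fresh type variable in~(2). This proves finite
branching.

For soundness in~(2), take a successful path and a ground substitution for the
type variables. Apply to each node the type unifiers computed after it, and then
this substitution. We obtain a sequence of transitions, except that the
eligibility condition and the comparison of heads may fail. The proof of
Lemma~\ref{lem:sound} uses neither.

For completeness, repeat the proof of Theorem~\ref{thm:complete}, keeping a ground
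type substitution $\pi$ and a witness for the $\pi$-instance of the current
problem. If the schematic procedure deletes $C$, the sides of $\pi C$ are equal
too. Otherwise apply Lemma~\ref{lem:step} to $\pi C$. The result is not
\rl{delete}, since the sides of $C$ would then be the same variable. Take the
schematic step with the same rule and the same side, parameter, scheme or list
length. Extend $\pi$ to its fresh type variables by the types used in the ground
transition. Now $\pi$ solves the type equations of the step, so
$\pi=\pi'\circ\upsilon$ for their most general unifier $\upsilon$ and some ground
$\pi'$. The $\pi'$-instance of the schematic step is the ground transition, and we
continue with $\pi'$. The two steps have the same cost.
\end{proof}

Part~(2) covers the simply typed $\lambda$-calculus with pairs, modulo its
$\beta$- and $\eta$-laws and any finite set of further axiom schemes.

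\subsection{Eager Normalisation}

Suppose that $D=R\cup B^\pm$, where $R$ is a set of rules and $B$ is a set of
axioms. The rule \rl{normalize} replaces a side $s$ of an open constraint by a
term $s'$ with $s\to_R s'$. We allow the strategy to prescribe such a step at
any node outside a \rl{split} and its follow-up steps. The step is then the
\emph{only} child of that node. In particular, the strategy may bring all open
constraints to normal form before each selection.

\begin{theorem}\label{thm:normalise}
Let $D=R\cup B^\pm$ be an orientation of $E$. Suppose that $B$-steps preserve the
size of terms, and that no sequence of $D$-steps contains infinitely many
$R$-steps. Then, for every strategy, all answers of the procedure with
\rl{normalize} are $E$-unifiers, and for every $E$-unifier $\theta$ some answer
$\sigma$ satisfies $\sigma\preccurlyeq\theta$.
\end{theorem}

The hypotheses hold if $B$ is empty and $R$ is a confluent and terminating system
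presenting $E$. They also hold if $B$ consists of associativity and commutativity
laws, $R$ is confluent and terminating on $B$-equivalence classes, and together
they present $E$.

\begin{proof}
The new rule is sound by~\eqref{eq:stable}. For completeness we need another
measure, since normalisation may enlarge valleys.

Let $\Xi$ be the target context of $\theta$. Consider chains of terms over $\Xi$
in which each move is a $D$-step or a passage to an argument. Call $R$-steps and
passages to an argument \emph{strict}. No chain has infinitely many strict moves.
Indeed, if it had infinitely many $R$-steps, performing all its rewrite steps
inside its first term would contradict the hypothesis. If it had only finitely
many, then from some point on the size would never grow and would decrease
infinitely often.

Put $u\succ v$ if some chain from $u$ to $v$ contains a strict move, and let
$\mu(u)$ be the ordinal rank of $u$ in this well-founded relation. Strict moves
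lower $\mu$. No $D$-step raises it, because $u\to_D v\succ w$ implies $u\succ w$.

Given a witness with substitution $\theta$, define for $C=(s\diamond t)$
\[
  \nu(C)=\bigl(\,\{(\mu(\theta s),e),\,(\mu(\theta t),e)\},\ \|V_C\|\,\bigr),
\]
where $e=1$ if $C$ is open and $e=0$ if $C$ is frozen. Braces denote multisets,
which are compared by the multiset order. Pairs are compared lexicographically.
The new measure is $(\{\nu(C):C\in S\},|\Theta|)$, and its order is well founded.

Construct a path as in the proof of Theorem~\ref{thm:complete}. A transition on
$C$ leaves $\nu$ unchanged on all other constraints. We go through the steps.
\begin{itemize}
\item \rl{delete} removes $\nu(C)$. \rl{project} keeps $\nu(C)$ and lowers
  $|\Theta|$.
\item After \rl{decompose}, \rl{imitate}, \rl{bind} or \rl{split}, the instances
  of the sides of each new constraint are proper subterms of $\theta s$ and
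  $\theta t$. For \rl{split}, this is because $k$ contains every $w_i$ and is not a
  variable. Each new value of $\nu$ is therefore below $\nu(C)$.
\item For \rl{mutate}, we have $\theta s\to_D^*\rho l^\Gamma\to_D\rho r^\Gamma$.
  Both pairs of the new frozen constraint are below $(\mu(\theta s),1)$. For the
  new open constraint, the multiset does not grow and $\|V_2\|<\|V_C\|$. So both
  new values are below $\nu(C)$.
\item If the strategy prescribes \rl{normalize} with $s\to_R s'$, then
  $\theta s\to_R^*\theta s'$ by~\eqref{eq:stable}. We keep $\theta$. If this
  sequence is empty, we keep $V_C$, and the measure is unchanged. Otherwise
  $\mu(\theta s')<\mu(\theta s)$. Since $\theta s'\equiv_E\theta t$, there is a
  valley between these terms. We may use any such valley, as $C$ is open, and
  the measure drops.
\end{itemize}
Thus \rl{normalize} never raises the measure, and every other step lowers it. An
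infinite path would eventually consist of \rl{normalize} steps alone, which is
impossible because $R$ terminates. The path ends in a successful node, and its
answer satisfies $\sigma\preccurlyeq\theta$ as before.
\end{proof}

\section{Discussion}\label{sec:discussion}

The iteration rule of~\cite{Kudasov2023} may introduce any operator of the
signature. By Theorem~\ref{thm:sound}, our procedure introduces an operator
foreign to the problem and the rules only if it is a binder. Other operators are
left to instances of the metavariable $\K$ in \rl{split}. One may ask whether
binders can be left out as well. They cannot, whatever procedure is used.

\begin{proposition}\label{prop:binders}
Let the signature have one type and contain constants $\op a$, $\op b$ and a binary
operator $\op f$ that binds nothing. Let $E$ consist of the axiom
$\op f(\op a,\mv{p}[])\equiv\op f(\op b,\mv{p}[])$. For every binder $\F$ of the
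signature, every complete set of $E$-unifiers of $\M[\op a]\meq\M[\op b]$ has a
member in which $\F$ occurs.
\end{proposition}
\begin{proof}
A rewrite step exchanges $\op a$ and $\op b$ as the first argument of an occurrence
of $\op f$, and changes nothing else. Hence $[\M[z]\mapsto m]$ is an $E$-unifier
exactly when every occurrence of $z$ in $m$ is a first argument of $\op f$.

Choose an argument of $\F$ in which a variable $x$ is bound. Let $\theta_{\M}$ be
$\F$ applied to $\op f(z,x)$ in that argument and to $\op a$ in all others. Then
$\theta$ is an $E$-unifier, and no rewrite step applies to $\theta_{\M}$. So if
$\sigma$ is an $E$-unifier with $\sigma\preccurlyeq_E\theta$, then
$\eta\sigma_{\M}=\theta_{\M}$ for some $\eta$.

Suppose that $\F$ does not occur in $\sigma_{\M}$. We claim the following for each
subterm $m\ne z$ of $\sigma_{\M}$: every occurrence of $z$ in $\eta m$ is the first
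argument of a subterm $\op f(z,u)$ such that no free variable of $u$ is bound by an
occurrence of $\F$ in $\eta m$.

We use induction on $m$. The claim is vacuous for variables. If $m=\op f(z,m')$, it
is clear for the displayed occurrence, and it holds for the others by induction,
as $m'\ne z$. In all remaining cases no argument of $m$ is $z$, so the induction
hypothesis applies to the arguments. If the head is an operator, it is not $\F$,
and the claim follows. If $m=\mv{h}[\ov m]$, then
$\eta m=\eta_{\mv{h}}\{\ov w:=\eta\ov m\}$. Every occurrence of $z$ lies in a copy
of some $\eta m_i$, and no binder in $\eta_{\mv{h}}$ captures a variable of that
copy. This proves the claim.

For $m=\sigma_{\M}$, the claim contradicts the choice of $\theta_{\M}$.
\end{proof}

Our results have the following limits.
\begin{enumerate}
\item The procedure enumerates answers and need not terminate, even on problems
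  for which a decision procedure exists. The bound in Theorem~\ref{thm:complete}
  concerns one path, and not the size of the search. It is not claimed in the
  presence of \rl{normalize}.
\item The answers can be highly redundant modulo $E$, since every $E$-unifier is
  a syntactic instance of one of them. By Proposition~\ref{prop:nullary}, some
  redundancy is unavoidable.
\item We do not prove completeness for eager use of the optional rule
  \rl{eliminate*} of~\cite{Kudasov2023}, which solves a suitable constraint
  $\M[\ov x]\meq t$ by substituting $t$ for $\M$. This rule does not factor a unifier
  exactly, so it can enlarge the valleys of other constraints. For first-order
  terms, eager elimination is treated by Morawska~\cite{Morawska2007}.
\end{enumerate}

\section{Conclusion and Future Work}

We have given a sound and complete $E$-unification procedure for second-order
abstract syntax over all signatures and all equational presentations. It is
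complete for every selection strategy, and the derivation for a unifier is
linearly bounded by the number of metavariables and the size of a rewriting
proof. The key step cuts the common part of two values at parameters, rewrite
steps and binders. This both removes the restriction on mixed operators and
recovers the unifiers that the earlier procedure misses.

Two questions remain. The first is whether eager elimination of solved
constraints is complete for arbitrary second-order presentations. The second is
which conditions on $E$ allow \rl{bind} to be dropped, or the length of the list
in \rl{split} to be bounded. Propositions~\ref{prop:nullary}
and~\ref{prop:binders} provide small test cases for such conditions.

\end{document}
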